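# Relative Expected Instantaneous Loss Bounds for Dependent Outcomes

Claude

*Autonomous unpublished manuscript*

Forster and Warmuth gave an algorithm for $n$-dimensional linear regression whose expected loss on the last of $T$ i.i.d. examples exceeds that of the best linear function by at most $2nY^2/T$. Here $Y$ bounds the outcomes, and the distribution of the instances is arbitrary. We show that such a bound does not require independent outcomes. If the examples are stationary and only the instances are i.i.d. (or exchangeable), then a new algorithm has relative loss at most $\frac83 nY^2/T$. No mixing condition, no moment of the instances and no bound on the comparator is needed. In this setting the earlier algorithm can have constant relative loss, and no algorithm achieves a constant below $\pi^2/4\approx2.467$. A learner that also sees $T-1$ earlier instances, without their outcomes, attains $\pi^2/4+o(1)$ uniformly over all dimensions and distributions. If the instances come from a Markov chain with unknown mixing time $\tau$, then our first algorithm has relative loss $O(n\tau Y^2/T)$, which is optimal for $n\ge2$.

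*Contents.* 0. Introduction. 1. Notation and preliminaries. 2. An inequality for stationary examples. 3. Linear regression with exchangeable instances. 4. Dependent instances. 5. Lower bounds. 6. Conclusion. Appendices.

## 0. INTRODUCTION

In each trial $t$ an *example* $z_t=(x_t,y_t)$ is generated, with an *instance* $x_t\in\mathbb R^n$ and an *outcome* $y_t\in[-Y,Y]$. The *learner* receives $z_1,\dots,z_{T-1}$ and $x_T$ and must predict $y_T$. Its *relative expected instantaneous loss* is its expected square loss in trial $T$ minus that of the best linear function.

For i.i.d. examples, Forster and Warmuth [4, Theorem 6.2] bound this quantity by $2nY^2/T$. Their theorem assumes nothing about the distribution of the instances, and it avoids the factor $\ln T$ that comes from converting an on-line algorithm. The proof permutes the examples, so it does not apply when their order matters.

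Often the instances are random but the outcomes have memory. For example, $y_t$ may be the output of a time-invariant system that has a hidden state and is driven by random inputs $x_t,x_{t-1},\dots$. In this paper we show that the distribution-free $O(nY^2/T)$ bound survives *every* stationary dependence of the outcomes on each other and on the instances. The process need not be mixing or even ergodic. The price is that the constant 2 becomes $8/3$, and we prove that an increase to at least $\pi^2/4$ is unavoidable.

Mourtada *et al.* [10] extend the theorem of [4] to outcomes with bounded conditional second moment, but keep independence. For dependent examples, Nagaraj *et al.* [11] and Ziemann *et al.* [17] bound the loss on a fresh independent example. They need the whole process to mix, and they need bounded instances or moment conditions. Ziemann and Tu [16] assume a correctly specified model. We measure the loss in trial $T$ of the same sequence, as in [4]. For i.i.d. examples the two criteria agree.

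Several of our tools have precedents. The basic step of our algorithm generalizes that of Vovk [14] and Azoury and Warmuth [1]. Combining predictors started at different times is used by Han *et al.* [7] for Markov chains and by Schneider and Vodrahalli [12] for learning with bounded recall. Foster and Hart [5] study regression with bounded recall for bounded instances. Increasing weights are a known way to remove logarithms in stochastic optimization (Lacoste-Julien *et al.* [9]), and the layout of our algorithm was suggested by triangular arrays for least squares (Gentleman and Kung [6]). The number $\pi^2/4$ comes from an extremal problem for polynomials solved by Lachance *et al.* [8].

The paper is organized as follows. After fixing notation, we prove an inequality that takes the place of the leave-one-out argument (Section 2). We apply it to exchangeable instances (Section 3) and to dependent instances (Section 4). Lower bounds are given in Section 5 and an open problem in Section 6.

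## 1. NOTATION AND PRELIMINARIES

Throughout, $(z_t)_{t\in\mathbb Z}$ is *stationary*: its distribution is unchanged by a shift of the index. The instances are *exchangeable* if their joint distribution is unchanged by finite permutations. I.i.d. instances are exchangeable. The relative expected instantaneous loss of an algorithm $Q$ with prediction $\hat y_T$ is

$$R_T(Q):=\mathrm E(\hat y_T-y_T)^2-\inf_{u\in\mathbb R^n}\mathrm E(u\cdot x_T-y_T)^2 .$$

We write $x'$ for the transpose of $x$. For a positive semi-definite matrix $M$, let $M^+$ be its pseudoinverse, let $\|u\|_M^2:=u'Mu$, and put

$$\sigma_M(x):=\inf\{u'Mu:\ u\cdot x=1\}\in[0,\infty].$$

This quantity is non-decreasing and positively homogeneous in $M$. If $x\neq0$ lies in the range of $M$, then the Cauchy–Schwarz inequality gives $\sigma_M(x)=1/(x'M^+x)$. Since $\sigma_{M+\alpha xx'}(x)=\sigma_M(x)+\alpha$, we get for all $x$ and all $\alpha>0$

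$$x'(M+\alpha xx')^+x=\frac1{\sigma_M(x)+\alpha}.\tag{1}$$

For $M=\sum_i\alpha_ix_ix_i'$ with positive $\alpha_i$, the trace of $M^+M$ is

$$\sum_i\alpha_i\,x_i'M^+x_i=\operatorname{rank}M\le n\tag{2}$$

(compare [4, Theorem 6.1]).

## 2. AN INEQUALITY FOR STATIONARY EXAMPLES

Fix *weights* $\alpha_1,\dots,\alpha_T>0$ with sum 1, and let $S_j:=\alpha_1+\dots+\alpha_j$. A *schedule* is a sequence $c_0,\dots,c_T$ with

$$c_0=1,\qquad c_j^2\le1-S_j\quad(1\le j\le T).$$

Put $b_j:=c_{j-1}-c_j$ and $\omega_j:=1-S_j-c_j^2\ge0$. Note that $\omega_0=\omega_T=c_T=0$.

The algorithm starts a new linear predictor in every trial. Each example visits the predictors from the youngest to the oldest, and its $j$th visit has weight $\alpha_j$. Accordingly let

$$A_{t,j}:=\sum_{i=1}^j\alpha_i\,x_{t-j+i}x_{t-j+i}'=A_{t-1,j-1}+\alpha_jx_tx_t',\qquad \xi_{t,j}:=x_t'A_{t,j}^+x_t .$$

We define vectors $w_{t,j}$ and numbers $a_{t,j},p_{t,j}$, all zero for $j=0$. In step $(t,j)$ abbreviate

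$$x=x_t,\quad y=y_t,\quad A=A_{t-1,j-1},\quad w=w_{t-1,j-1},$$
$$a=a_{t,j-1},\quad p=p_{t,j-1},\quad b=b_j,\quad c=c_{j-1},\quad\omega=\omega_{j-1}.$$

The number $\kappa:=bc+\omega=1-S_{j-1}-c_{j-1}c_j$ is positive. The step computes

$$v:=w-\bigl(b(a+c\,w\cdot x)+\omega(w\cdot x-p)\bigr)(A+\kappa xx')^+x,\tag{3}$$

$$p_{t,j}:=v\cdot x,\qquad a_{t,j}:=a+b\,p_{t,j},\qquad w_{t,j}:=v+b\,y\,A_{t,j}^+x .\tag{4}$$

**The prediction is $\hat y_T:=a_{T,T}$.**

By induction on $j$, the vector $w_{t,j}$ is a function of $z_{t-j+1},\dots,z_t$. The same holds for $a_{t,j}$ and $p_{t,j}$, and these two do not depend on $y_t$. Hence the prediction uses only $z_1,\dots,z_{T-1},x_T$. It is computed by the $T(T+1)/2$ steps with $1\le j\le t\le T$, and it does not require knowledge of $Y$.

In Section 3.3 the steps of trial $t$ will use a schedule that is a fixed measurable function of $x_{t-T+1},\dots,x_t$. The next theorem covers this case too. Its $b_j$ are then those of trial $T$.

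**THEOREM 2.1.** *For every stationary sequence of examples, the algorithm $Q$ defined by (3) and (4) satisfies*

$$R_T(Q)\le\mathrm E\Bigl(y_T^2\sum_{j=1}^Tb_j^2\,\xi_{T,j}\Bigr).$$

*Proof.* Fix $u\in\mathbb R^n$ and define the non-negative quantities

$$F_{t,j}:=(y_t-a_{t,j}-c_j\,u\cdot x_t)^2+\omega_j(u\cdot x_t-p_{t,j})^2,\qquad G_{t,j}:=\|u-w_{t,j}\|^2_{A_{t,j}} .$$

We claim that for every sequence of examples

$$F_{t,j}+G_{t,j}\le F_{t,j-1}+G_{t-1,j-1}+b_j^2y_t^2\xi_{t,j}.\tag{5}$$

Use the abbreviations of step $(t,j)$, and let $q=v\cdot x$, $d=u-v$, $\delta=d\cdot x$ and $r=y-a-cq$. Multiplying (3) by $A+\kappa xx'$ gives

$$A(v-w)+\omega(q-p)x=-b(a+cq)x=-b(y-r)x.\tag{6}$$

We expand the squares and drop the terms $\omega(q-p)^2$ and $\|v-w\|_A^2$:

$$\begin{aligned}
F_{t,j-1}+G_{t-1,j-1}&=(r-c\delta)^2+\omega(\delta+q-p)^2+\|d+v-w\|_A^2\\
&\overset{(6)}{\ge}(r-c\delta)^2+\omega\delta^2+\|d\|_A^2-2b(y-r)\delta\\
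&=(r-c_j\delta)^2+\omega_j\delta^2+\|d\|_{A_{t,j}}^2-2by\delta .
\end{aligned}$$

The last equality uses $c-b=c_j$ and $c^2+\omega=c_j^2+\omega_j+\alpha_j$. By (4), the first two terms of the last line add up to $F_{t,j}$. Since $x$ is in the range of $A_{t,j}$,

$$G_{t,j}=\|d-byA_{t,j}^+x\|_{A_{t,j}}^2=\|d\|_{A_{t,j}}^2-2by\delta+b^2y^2\xi_{t,j}.$$

This proves (5).

By stationarity $G_{T-1,j-1}$ and $G_{T,j-1}$ have the same distribution. Thus $\Phi_j:=\mathrm E(F_{T,j}+G_{T,j})$ satisfies

$$\Phi_j\le\Phi_{j-1}+\mathrm E(b_j^2y_T^2\xi_{T,j}).$$

All terms are non-negative, so no integrability assumption is needed. Finally, $\Phi_0=\mathrm E(y_T-u\cdot x_T)^2$ and $\Phi_T\ge\mathrm E(y_T-\hat y_T)^2$. ∎

Once $y_T^2$ is replaced by $Y^2$, the bound depends on the instances alone. For the same reason, all upper bounds below remain true if we only assume $\mathrm E(y_T^2\mid x_t,\ t\le T)\le Y^2$.

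## 3. LINEAR REGRESSION WITH EXCHANGEABLE INSTANCES

### 3.1. Known Results

Let $M=\sum_{t=1}^Tx_tx_t'$. The bound $2nY^2/T$ of [4] is for the prediction

$$(1-x_T'M^+x_T)\sum_{t<T}y_t\,x_t'M^+x_T .$$

This algorithm fails for stationary outcomes. Take $n=1$, $x_t=1$ and $y_t=Y\cos(U+\pi(t-T)/T)$, with $U$ uniform on $[0,2\pi]$. As $T\to\infty$ the prediction tends to $\frac2\pi Y\sin U$, while $y_T=Y\cos U$ and the best comparator is zero. The relative loss therefore tends to $2Y^2/\pi^2$. The same happens for least squares and for Vovk's prediction. (See [12] for a general limitation of algorithms that ignore the order of the examples.)

Averaging Vovk's prediction over all starting times, in the manner of [7, 12], avoids this failure. The resulting bound is $nY^2(1+\ln T)/T$, so the logarithm returns. Figure 1 summarizes our bounds, which have no such factor.

| Setting | Upper bound | Lower bound |
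|---|---|---|
| I.i.d. examples [4] | $2$ | $1-o(1)$ |
| Stationary examples, exchangeable instances | $8/3$ | $\pi^2/4-o(1)$ |
| The same, with $T-1$ earlier instances | $\pi^2/4+o(1)$ | $\pi^2/4-o(1)$ |
| Stationary examples, instances with mixing time $\tau$ | $O(\tau)$ | $\tau/18$ for $n\ge2$, $T\ge2n\tau$ |

**FIG. 1.** Bounds on the relative expected instantaneous loss, in units of $nY^2/T$.

### 3.2. The Main Bound

We have to bound $\mathrm E\,\xi_{T,j}$ without moment assumptions. The weights are unequal, so symmetry alone does not suffice. It is enough, however, that the newest instance has the largest weight.

**LEMMA 3.1.** *If the instances are exchangeable and $\alpha_1\le\dots\le\alpha_j$, then $\mathrm E\,\xi_{T,j}\le\mathrm E(\operatorname{rank}A_{T,j})/S_j$.*

*Proof.* Let $M=\sum_{i\le j}\alpha_ix_ix_i'$ and $e_i=\mathrm E(x_i'M^+x_i)$. Then $\mathrm E\,\xi_{T,j}=e_j$, and $\sum_i\alpha_ie_i=\mathrm E\operatorname{rank}M$ by (2). It suffices to show $e_j\le e_i$ for $i<j$. If $\alpha_i=\alpha_j$, this holds by symmetry.

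Otherwise let $N$ be obtained from $M$ by exchanging $x_i$ and $x_j$. Then $M-N=(\alpha_j-\alpha_i)(x_jx_j'-x_ix_i')$, and exchangeability gives

$$2(\alpha_j-\alpha_i)(e_j-e_i)=\mathrm E\operatorname{tr}\bigl((M^+-N^+)(M-N)\bigr).$$

The matrices $M$ and $N$ have the same range. If $\lambda_1,\lambda_2,\dots>0$ are the eigenvalues of $M^+N$ on this range, then the trace is $\sum_l(2-\lambda_l-1/\lambda_l)\le0$. ∎

Define

$$S(s):=\begin{cases}2s^2-s^4,&0\le s\le1/3,\\ (32s-5)/27,&1/3\le s\le1.\end{cases}$$

In Appendix A we check that $S$ is convex and that

$$S'(s)\ge s,\qquad S(s)+(1-s^2)^2\le1,\qquad\int_0^1\frac{4s^2}{S(s)}\,ds<\frac83.\tag{7}$$

Let $Q^*$ be the algorithm of Section 2 with $S_j=S(j/T)$ and $c_j=1-(j/T)^2$. By (7), this is a schedule.

**THEOREM 3.1.** *Let the examples be stationary, with exchangeable instances and outcomes in $[-Y,Y]$. Then for all $T\ge1$*

$$R_T(Q^*)\le\frac83\,\frac{Y^2}{T}\,\mathrm E\bigl(\dim\operatorname{span}\{x_1,\dots,x_T\}\bigr)\le\frac83\,\frac{nY^2}{T}.$$

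*Proof.* The weights are non-decreasing because $S$ is convex. By Theorem 2.1 and Lemma 3.1 it remains to bound $\sum_jb_j^2/S_j$. We have $b_j=\int_{(j-1)/T}^{j/T}2s\,ds$. Since $S$ is increasing, the Cauchy–Schwarz inequality gives

$$\frac{b_j^2}{S_j}\le\frac1T\int_{(j-1)/T}^{j/T}\frac{4s^2}{S(s)}\,ds .$$

Now sum over $j$ and use (7). ∎

As in [4], the bound is linear in the expected dimension of the instances.

### 3.3. The Exact Constant with Earlier Instances

Let $\theta=\pi/(2T)$. The choice $S_j=\sin^2j\theta$, $c_j=\cos j\theta$ would give $\sum_jb_j^2/S_j\le\pi^2/(4T)$. But its weights decrease in the second half, where Lemma 3.1 does not apply. We repair this by letting each example choose its own schedule.

Let $Q^\circ$ use $S_j=\sin^2j\theta$ and, in trial $t$, the schedule that minimizes $\sum_{j=1}^Tb_j^2\xi_{t,j}$. For $x_t\ne0$ this is a strictly convex quadratic program. For $x_t=0$ we take $c_j=\cos j\theta$. The algorithm needs the additional instances $x_{2-T},\dots,x_0$, but not their outcomes.

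**THEOREM 3.2.** *Under the assumptions of Theorem 3.1, for all $T\ge4$,*

$$R_T(Q^\circ)\le\frac{\pi^2}4\,\frac{nY^2}T\Bigl(1+\frac{2+\ln T}T\Bigr).$$

*Proof.* Let $\sigma_j:=\sigma_{A_{T-1,j-1}}(x_T)$, so that $\xi_{T,j}=1/(\sigma_j+\alpha_j)$ by (1). Define

$$\tilde\alpha_1:=\alpha_1,\qquad\tilde\alpha_j:=\frac1{S_{j-1}}\sum_{i<j}\alpha_i^2\quad(j\ge2).$$

We first show that

$$\mathrm E\,\frac1{\sigma_j+\tilde\alpha_j}\le\frac n{S_{j-1}}\qquad(j\ge2).\tag{8}$$

Renumber the last $j$ instances as $x_1,\dots,x_j$. Let $M=\sum_{i<j}\alpha_ix_ix_i'$ and $M_i=M-\alpha_ix_ix_i'$. By (1) and (2),

$$\sum_{i<j}\frac{\alpha_i}{\sigma_{M_i}(x_i)+\alpha_i}\le n .$$

The variable $\sigma_{M_i}(x_i)$ has the same distribution as $\sigma_{M_i}(x_j)$, which is at most $\sigma_j$. Hence $\mathrm E\sum_{i<j}\alpha_i/(\sigma_j+\alpha_i)\le n$. Jensen's inequality for the function $\alpha\mapsto1/(\sigma_j+\alpha)$ and the probabilities $\alpha_i/S_{j-1}$ gives (8).

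Next we construct a good schedule. We may assume $x_T\ne0$, since otherwise all $\xi_{T,j}$ vanish. Lemma A.1 shows that $\tilde\alpha_1+\dots+\tilde\alpha_j\le S_j$ for all $j$. Lay out consecutive intervals of lengths $\alpha_1,\alpha_2,\dots$ starting from zero, and do the same for $\tilde\alpha_1,\tilde\alpha_2,\dots$. Let $\gamma_{ij}$ be the length of the overlap of the $i$th interval of the first family with the $j$th of the second. Then

$$\gamma_{ij}=0\ \ (i>j),\qquad\sum_i\gamma_{ij}=\tilde\alpha_j,\qquad\sum_j\gamma_{ij}\le\alpha_i .$$

Put

$$\bar b_j:=\cos((j-1)\theta)-\cos j\theta,\qquad\lambda_j:=\frac{\bar b_j}{\sigma_j+\tilde\alpha_j},\qquad b_i:=\lambda_i\sigma_i+\sum_j\gamma_{ij}\lambda_j\ge0 .$$

Then $\sum_{i\le J}b_i\ge\sum_{j\le J}\bar b_j=1-\cos J\theta$, with equality for $J=T$. So the numbers $c_J=1-\sum_{i\le J}b_i$ lie in $[0,\cos J\theta]$ and form a schedule. By the Cauchy–Schwarz inequality,

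$$\sum_i\frac{b_i^2}{\sigma_i+\alpha_i}\le\sum_i\Bigl(\lambda_i^2\sigma_i+\sum_j\gamma_{ij}\lambda_j^2\Bigr)=\sum_j\frac{\bar b_j^2}{\sigma_j+\tilde\alpha_j}.$$

The minimizing schedule does at least as well. Theorem 2.1 and (8) now give

$$R_T(Q^\circ)\le nY^2\Bigl(\frac{\bar b_1^2}{\alpha_1}+\sum_{j=2}^T\frac{\bar b_j^2}{S_{j-1}}\Bigr).$$

The first term in the parentheses is $\tan^2(\theta/2)\le\theta^2$. For $j\ge2$, concavity of the sine gives

$$\bar b_j=2\sin\tfrac\theta2\,\sin\bigl((j-\tfrac12)\theta\bigr)\le\theta\Bigl(1+\frac1{2(j-1)}\Bigr)\sqrt{S_{j-1}} .$$

Thus the expression in parentheses is at most $\theta^2(T+\ln T+2)$. ∎

## 4. DEPENDENT INSTANCES

We now let the instances be dependent as well. Let $\beta(k)$ be the total variation distance between the joint distribution of $((x_t)_{t\le0},(x_t)_{t\ge k})$ and the product of its two marginals.

We say that the instances have *mixing time at most* $\tau$ if $x_t$ is a fixed function of the state $s_t$ of a stationary Markov chain whose kernel $P$ and stationary distribution $\nu$ satisfy $\sup_s\|P^\tau(s,\cdot)-\nu\|_{\rm TV}\le1/4$. The chain may be hidden and need not be reversible. Neither definition involves the outcomes.

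**THEOREM 4.1.** *Let the examples be stationary with outcomes in $[-Y,Y]$.*

(a) *For every integer $k\ge1$, $\;R_T(Q^*)\le32Y^2\bigl(nk/T+\beta(k)\bigr)$.*

(b) *If the instances have mixing time at most $\tau$, then $R_T(Q^*)\le Cn\tau Y^2/T$ for an absolute constant $C$.*

The algorithm is that of Theorem 3.1, so it knows neither $\beta$ nor $\tau$. The proof combines (2) with blocking (see Yu [15]). Write $\psi(K)=K/(1+K)$, with $\psi(\infty)=1$.

**LEMMA 4.1.** *Let $I_1,\dots,I_N$ be intervals of $L$ trials each, with $\min I_{i+1}-\max I_i\ge k$. Let $M$ be the sum of $x_tx_t'$ over their union, and let $(x_1^*,\dots,x_L^*)$ be an independent copy of $(x_1,\dots,x_L)$. Then*

$$\mathrm E\,\psi\Bigl(\sum_{t=1}^L\frac1{\sigma_M(x_t^*)}\Bigr)\le\frac nN+3\beta(k).$$

*Proof.* Let $M_i$ be $M$ without the terms from $I_i$. For $\varepsilon>0$ let $K_i=\sum_{t\in I_i}x_t'(M_i+\varepsilon I)^{-1}x_t$. Then $M+\varepsilon I\preceq(1+K_i)(M_i+\varepsilon I)$, and hence

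$$\psi(K_i)\le\sum_{t\in I_i}x_t'(M+\varepsilon I)^{-1}x_t .$$

Summing over $i$ and letting $\varepsilon\downarrow0$ gives $\sum_i\psi\bigl(\sum_{t\in I_i}1/\sigma_{M_i}(x_t)\bigr)\le n$.

Consider the instances in the intervals before $I_i$, those in $I_i$, and those in the intervals after $I_i$. Their joint distribution is within $2\beta(k)$ of the product of the three marginals. The first and third groups are within $\beta(k)$ of being independent. So replacing the instances in $I_i$ by the independent copy changes the expectation of the $i$th term by at most $3\beta(k)$. Finally, use $\sigma_{M_i}\le\sigma_M$. ∎

*Proof of Theorem 4.1.* Let $h_M(x):=1/(\sigma_M(x)+1)\in[0,1]$, which is non-increasing in $M$. Let $\ell(m):=\mathrm E\,h_M(x_m)$ for $M=\sum_{t=1}^{m-1}x_tx_t'$.

For $j/2<i\le j$, the first inequality in (7) gives $\alpha_i\ge j/(2T^2)$. Discarding the other terms of $A_{T,j}$, we get $\mathrm E\,\xi_{T,j}\le(2T^2/j)\,\ell(\lceil j/2\rceil)$. Since $b_j\le2j/T^2$, Theorem 2.1 yields

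$$R_T(Q^*)\le\frac{8Y^2}{T^2}\sum_{j=1}^Tj\,\ell(\lceil j/2\rceil).\tag{9}$$

(a) For $m\ge2k$, apply Lemma 4.1 with $L=1$ to the trials $m-k,m-2k,\dots$ that are at least 1. There are at least $m/(2k)$ of them. Replacing $x_1^*$ by $x_m$ costs a further $\beta(k)$. Hence

$$\ell(m)\le2nk/m+4\beta(k).$$

For $m<2k$ this is trivial. Now use (9).

(b) By (9) it suffices to show $\ell(m)=O(n\tau/m)$. Keeping only the trials $m,m-\tau,m-2\tau,\dots$, we may assume $\tau=1$. Then $\|P^r(s,\cdot)-\nu\|_{\rm TV}\le2^{-r}$ for all $s$, and so $\beta(r)\le2^{-r}$. For a fixed matrix $M$ let $H(M):=\mathrm E\,h_M(x_1^*)$.

We first bound $H(M)$ with constant probability. Fix $L\ge1$ and apply Lemma 4.1 with $N=40n$ and $k=7$. The intervals fit into $280nL$ trials. Since $h_M\le1/\sigma_M$, the sum $Z=\sum_{t\le L}h_M(x_t^*)$ satisfies

$$\mathrm E\,\psi(Z)\le\tfrac1{40}+\tfrac3{128}\le\tfrac1{20}.$$

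Now condition on $M$ and write $H=H(M)$. Then $\mathrm EZ=LH$ and $\mathrm E\bigl(h_M(x_t^*)h_M(x_{t+r}^*)\bigr)\le H(H+2^{-r})$. Thus $\mathrm EZ^2\le L^2H^2+3LH$, and by the Cauchy–Schwarz inequality

$$\mathrm E(\psi(Z)\mid M)\ge\frac{(\mathrm EZ)^2}{\mathrm EZ+\mathrm EZ^2}\ge\frac{LH}{4+LH}.$$

This exceeds $1/5$ when $H>1/L$. Therefore $\Pr(H(M)>1/L)\le1/4$. By monotonicity, the same holds when $M$ is formed from all instances in a stretch of $280nL$ trials.

We next amplify this bound. Given all earlier states, the distribution of such a stretch is within $1/4$ of the stationary one. Its conditional failure probability is therefore at most $1/2$. Let $m\ge2$, form $M$ from the first $\lfloor m/2\rfloor$ instances, and let $\eta=560n/\lfloor m/2\rfloor$.

If $r\ge1$ is an integer with $r\eta<1$, take $L=\lfloor2/(r\eta)\rfloor\ge1/(r\eta)$. Then $r$ disjoint stretches fit into the first $\lfloor m/2\rfloor$ trials, so

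$$\Pr(H(M)>r\eta)\le2^{-r}.$$

For $r\eta\ge1$ this is trivial. Summing over $r$ gives $\mathrm EH(M)\le2\eta$. Hence $\ell(m)\le2\eta+2^{-m/2}=O(n/m)$. ∎

## 5. LOWER BOUNDS

The first lower bound shows that the constant 2 of [4] is unattainable for stationary outcomes, and that Theorem 3.2 is asymptotically tight.

**THEOREM 5.1.** *Let $\mathcal D$ be a distribution on $\mathbb R^n$ with a finite and invertible second moment matrix, and let $\varepsilon>0$. For all sufficiently large $T$ and every algorithm $Q$ there is a stationary sequence of examples, with instances i.i.d. from $\mathcal D$ and outcomes $\pm Y$, such that*

$$R_T(Q)\ge\Bigl(\frac{\pi^2}4-\varepsilon\Bigr)\frac{nY^2}T .$$

*This holds even if $Q$ is given all instances $x_t$ with $t\le T$.*

The proof cuts the trials into long blocks and makes the block sums of $y_tx_t$ follow a Gaussian sequence that is hard to predict. It is given in Appendix B.

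The second lower bound matches Theorem 4.1(b). It embeds the usual binary search sequence in a Markov chain. Related lower bounds for on-line regression in dimension two are given by Chen *et al.* [2] and by Chen and Yu [3].

**THEOREM 5.2.** *Let $n\ge2$, $\tau\ge1$ and $T\ge2n\tau$ be integers. For every algorithm $Q$ that sees $z_1,\dots,z_{T-1},x_T$ there is a stationary sequence of examples, with outcomes in $[-Y,Y]$ and instances of mixing time at most $\tau$, such that $R_T(Q)\ge n\tau Y^2/(18T)$.*

*Proof.* Let $Y=1$, $d=\lfloor n/2\rfloor$ and $q=1/(2T)$, so that $d\tau q\le1/8$. The states are $0$ and the pairs $(i,j)$ with $1\le i\le d$ and $1\le j\le\tau$. From $0$ the chain moves to each $(i,1)$ with probability $q$ and otherwise stays. From $(i,j)$ it moves to $(i,j+1)$, or to $0$ if $j=\tau$.

State $0$ has stationary probability $\nu_0=1/(1+d\tau q)\ge8/9$, and every other state has probability $q\nu_0$. From any start, the chain is in state $0$ after $\tau$ steps with probability at least $7/8$. So its mixing time is at most $\tau$.

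Draw independent uniform signs $\epsilon_{ij}$ once, and let $\vartheta_{ij}=\sum_{l\le j}\epsilon_{il}4^{-l}$. State $0$ produces the example $(0,0)$. With $e_1,\dots,e_n$ the unit vectors, state $(i,j)$ produces

$$x=4^j(e_{2i-1}+\vartheta_{i,j-1}e_{2i}),\qquad y=\epsilon_{ij}.$$

The comparator $u=\sum_i(\vartheta_{i\tau}e_{2i-1}-e_{2i})$ has $u\cdot x=\sum_{l\ge j}\epsilon_{il}4^{j-l}$, which is within $1/3$ of $y$. Its expected loss is at most $d\tau q\nu_0/9$.

Suppose that $s_T=(i,j)$ and that $s_t\ne(i,\tau)$ for $1\le t<T$. Then the learner's data do not involve $\epsilon_{ij}$, so its loss averaged over the signs is at least 1. For each $t<T$ we have $\Pr(s_t=(i,\tau),\,s_T=(i,j))\le q^2\nu_0$. The event above therefore has probability at least $q\nu_0(1-Tq)=q\nu_0/2$.

On average over the signs, the relative loss is thus at least

$$d\tau q\nu_0\Bigl(\frac12-\frac19\Bigr)\ge\frac n3\cdot\frac\tau{2T}\cdot\frac89\cdot\frac7{18}\ge\frac{n\tau}{18T}.$$

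Some choice of signs attains this value. ∎

Taking $\tau=\lfloor T/(2n)\rfloor$ gives constant relative loss. So for $n\ge2$ stationarity alone is not enough, and some assumption on the instances is necessary.

## 6. CONCLUSION

We have shown that the distribution-free $O(nY^2/T)$ bound for linear regression holds for arbitrary stationary outcomes. Dependence among the outcomes costs only a small constant factor. Dependence among the instances can cost a factor of the order of their mixing time.

For exchangeable instances the optimal asymptotic constant is $\pi^2/4$ when $T-1$ earlier instances are available. Without them we have only shown that it lies between $\pi^2/4$ and $8/3$. We conjecture that it is $\pi^2/4$ in this case too.

## APPENDIX A: OMITTED CALCULATIONS FOR THE WEIGHTS

### The Function $S$

Both pieces of $S$ have value $17/81$ and slope $32/27$ at $s=1/3$. On $[0,1/3]$ the derivative $4s(1-s^2)$ is increasing and at least $s$. Hence $S$ is convex and $S'(s)\ge s$ on $[0,1]$.

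The second inequality in (7) is an equality on $[0,1/3]$. On $[1/3,1]$ we have $1-S(s)=\frac{32}{27}(1-s)$, and it follows from $(1-s)(1+s)^2\le\frac{32}{27}$. Finally,

$$\int_0^1\frac{4s^2}{S(s)}\,ds=\sqrt2\,\ln\frac{3\sqrt2+1}{3\sqrt2-1}+\frac{237}{128}+\frac{675}{8192}\ln\frac{81}{17}<0.680+1.852+0.129<\frac83 .$$

### The Weights of Section 3.3

**LEMMA A.1.** *Let $T\ge4$ and $S_j=\sin^2j\theta$. Then $\tilde\alpha_1+\dots+\tilde\alpha_j\le S_j$ for all $j\le T$.*

*Proof.* Let $\phi_l=(l-\frac12)\theta$. Then $\alpha_l=\sin\theta\,\sin2\phi_l$, which is a unimodal sequence.

Suppose $\alpha_j<\tilde\alpha_j$ for some $j<T$. Then $\alpha_j$ is smaller than some earlier weight, so $\alpha_{j+1}\le\alpha_j$. Also $\tilde\alpha_{j+1}$ lies strictly between $\alpha_j$ and $\tilde\alpha_j$. Hence $\alpha_{j+1}<\tilde\alpha_{j+1}$. The partial sums of $\alpha_j-\tilde\alpha_j$ therefore start at zero, are first non-decreasing, and then decrease. It suffices to treat $j=T$.

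For $i<T$,

$$\cot\phi_i-\cot\phi_{i+1}=\frac{\sin\theta}{S_i-\sin^2(\theta/2)}\ge\frac{\sin\theta}{S_i}.$$

Since $\cot\phi_T=\tan(\theta/2)$, we obtain

$$\begin{aligned}
\sum_{j=2}^T\tilde\alpha_j=\sum_{l=1}^T\alpha_l^2\sum_{i=l}^{T-1}\frac1{S_i}
&\le\sum_{l=1}^T\alpha_l\sin2\phi_l\,\bigl(\cot\phi_l-\tan\tfrac\theta2\bigr)\\
&=\sum_{l=1}^T\alpha_l(1+\cos2\phi_l)-(1-\cos\theta)\sum_{l=1}^T\sin^22\phi_l\\
&=1-(1-\cos\theta)\,T/2 .
\end{aligned}$$

Here $\sum_l\alpha_l\cos2\phi_l=0$ by the symmetry $l\mapsto T+1-l$. Adding $\tilde\alpha_1=\sin^2\theta\le2(1-\cos\theta)$ gives a total of at most 1. ∎

## APPENDIX B: PROOF OF THEOREM 5.1

### A Gaussian Sequence

The following lemma is a dual form of the inequality of Lachance *et al.* [8] for polynomials with a zero on the unit circle. We include a proof.

**LEMMA B.1.** *For every integer $L\ge2$ there are a constant $D$ and a stationary centered Gaussian sequence $(g_i)$ of variance 1 with the following property. If $\mu\sim N(0,\rho^2)$ is independent of $(g_i)$, then the conditional variance $v$ of $\mu+g_0$ given $\mu+g_{-1},\dots,\mu+g_{-(L-1)}$ satisfies*

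$$v\ge\frac{\exp(\pi^2/(4L))}{1+D^2/\rho^2}.$$

*Proof.* Let $\gamma=\cos(\pi/(2L))$. Consider the strictly decreasing points $\zeta_0=1$, $\zeta_l=\cos(l\pi/L)/\gamma$ for $0<l<L$, and $\zeta_L=-1$. By Lagrange interpolation there are $d_0,\dots,d_L>0$ such that every polynomial $P$ of degree $L$ has leading coefficient

$$2^{L-1}\gamma^L\sum_{l=0}^L(-1)^ld_lP(\zeta_l).\tag{10}$$

Let $C_L$ be the Chebyshev polynomial of degree $L$. Then $C_L(\gamma\zeta)$ has leading coefficient $2^{L-1}\gamma^L$, vanishes at $\pm1$, and equals $(-1)^l$ at the other points $\zeta_l$. Hence $d_1+\dots+d_{L-1}=1$.

Let $D=d_0+d_L$ and $\varphi_l=2\arccos\zeta_l$. With independent standard normal variables $U_l,W_l$, define

$$g_i:=\sum_{l=1}^{L-1}\sqrt{d_l}\,\bigl(U_l\cos(i\varphi_l)+W_l\sin(i\varphi_l)\bigr).$$

Let $m_1,\dots,m_{L-1}$ be the coefficients of an optimal linear predictor, and let $B(z)=1-\sum_rm_rz^r$. Then

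$$v=\rho^2B(1)^2+\sum_{l=1}^{L-1}d_l\,|B(e^{\mathrm i\varphi_l})|^2 .$$

The polynomial $P=C_L-\sum_rm_rC_{|L-2r|}$ has leading coefficient $2^{L-1}$ and satisfies $P(\cos\frac\varphi2)=\operatorname{Re}\bigl(e^{-\mathrm iL\varphi/2}B(e^{\mathrm i\varphi})\bigr)$. By (10) and the Cauchy–Schwarz inequality,

$$\gamma^{-L}\le D|B(1)|+\sum_{l=1}^{L-1}d_l\,|B(e^{\mathrm i\varphi_l})|\le\sqrt{(1+D^2/\rho^2)\,v}.$$

It remains to use $\cos s\le e^{-s^2/2}$ on $[0,\pi/2]$. ∎

### From Gaussian Vectors to Outcomes

By a change of coordinates and scale we may assume that $Y=1$ and that the second moment matrix of $\mathcal D$ is $I$. For a block $X=(x_1,\dots,x_k)\sim\mathcal D^k$ and $y\in\{\pm1\}^k$ let

$$V:=k^{-1/2}\sum_{t=1}^ky_tx_t .$$

Suppose first that $y$ is uniform and independent of $X$. Almost surely, $\frac1k\sum_tx_tx_t'\to I$ and $\max_{t\le k}\|x_t\|^2/k\to0$. By Lindeberg's theorem, the distribution of $V$ given $X$ converges weakly to $N(0,I)$, and its second moments converge too. This is equivalent to convergence in the quadratic Wasserstein distance [13, Theorem 6.9].

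The squared distance is at most $2n+\frac2k\sum_t\|x_t\|^2$, which is uniformly integrable. Optimal couplings can be chosen measurably in $X$ [13, Corollary 5.22]. Hence there is a joint distribution of $(X,y,\Gamma)$ such that

- given $X$, the vector $y$ is uniform and $\Gamma\sim N(0,I)$;
- $\delta_k:=\mathrm E\|V-\Gamma\|^2\to0$ as $k\to\infty$.

Let $K(\cdot\mid X,\Gamma)$ be the conditional distribution of $y$ in this coupling.

### The Examples

Fix $L$ and $\rho$, and let $k=\lceil T/(L-1)\rceil$. Draw $\mu\sim N(0,\rho^2I)$. Let $\Gamma_i=\mu+g_i$, where the $n$ coordinates of $(g_i)$ are independent copies of the sequence in Lemma B.1.

For $i\in\mathbb Z$ draw instance blocks $X_i\sim\mathcal D^k$, independently of each other and of everything so far. Draw the outcomes of block $i$ from $K(\cdot\mid X_i,\Gamma_i)$, using independent randomness for different blocks. Concatenate the blocks so that trial $T$ is at an independent uniform position of block 0. For each value of $\mu$, this sequence is stationary and its instances are i.i.d. from $\mathcal D$.

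### The Comparison Term

Let $\bar V(\mu)$ be the expectation of $V$ for block 0, given $\mu$. Then $\mathrm E(y_Tx_T\mid\mu)=\bar V(\mu)/\sqrt k$, so the best comparator has expected loss

$$1-\|\bar V(\mu)\|^2/k.\tag{11}$$

Given $\mu$, the distribution of block 0 and $\Gamma_0$ has density $\exp(\mu\cdot\Gamma_0-\|\mu\|^2/2)$ with respect to the coupling above. The Cauchy–Schwarz inequality gives $\|\bar V(\mu)-\mu\|\le e^{\|\mu\|^2/2}\sqrt{\delta_k}$. By Fatou's lemma,

$$\liminf_{k\to\infty}\mathrm E\|\bar V(\mu)\|^2\ge n\rho^2.\tag{12}$$

### The Loss of the Learner

Expectations now include the choice of $\mu$. Let $\mathcal F$ be generated by all instance blocks, by the outcomes of the blocks $-1,\dots,-(L-1)$, and by $\Gamma_{-1},\dots,\Gamma_{-(L-1)}$. Let $\eta_t$ be the conditional mean of the $t$th outcome of block 0, given $\mathcal F$ and the earlier outcomes of that block.

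Since $(L-1)k\ge T$, this information, together with the position of trial $T$, includes everything the learner sees. Its expected loss is therefore at least

$$1-\frac1k\sum_{t=1}^k\mathrm E\,\eta_t^2.\tag{13}$$

Given $\mathcal F$, the vector $\Gamma_0$ has distribution $N(m,vI)$ for an $\mathcal F$-measurable $m$ with $\mathrm E\|m\|^2+nv=n(1+\rho^2)$. The kernel $K(\cdot\mid X_0,\cdot)$ maps this distribution to the conditional distribution of the outcomes of block 0. It maps $N(0,I)$ to the uniform distribution.

A sign with mean $\eta$ has relative entropy at least $\eta^2/2$ with respect to a uniform sign. The chain rule and the data processing inequality thus give

$$\sum_{t=1}^k\mathrm E\,\eta_t^2\le2\,\mathrm E\,\mathrm{KL}\bigl(N(m,vI)\,\|\,N(0,I)\bigr)=n(\rho^2-\ln v).\tag{14}$$

### The Lower Bound

By (11), (13) and (14), the relative loss of every algorithm, averaged over $\mu$, is at least

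$$\frac1k\Bigl(\mathrm E\|\bar V(\mu)\|^2-n\rho^2+n\ln v\Bigr).$$

This expression does not depend on the algorithm. Multiply it by $T$ and let $T\to\infty$, so that $T/k\to L-1$. By (12) and Lemma B.1, the lower limit is at least

$$n(L-1)\Bigl(\frac{\pi^2}{4L}-\ln\Bigl(1+\frac{D^2}{\rho^2}\Bigr)\Bigr).$$

Choosing first $L$ and then $\rho$ large makes this exceed $(\pi^2/4-\varepsilon)n$. Hence for all large $T$ and every algorithm, some value of $\mu$ gives the claimed relative loss. ∎
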